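# Bounding the Least Ratio Bias in Annealing Random Search for Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how small the worst-case bias can be when a Boltzmann expectation is estimated from $n$ exact evaluations of an objective on $[0,1]^d$ with known Lipschitz constant $L$. For a continuous nonconstant statistic, a temperature $t$, and any budget $n\le N=(L/t)^d$, we show that the least bias decays exponentially in $(n^2/N)\ln^d(eN/n)$, with upper and lower bounds that match up to constants. Hence the bias can be made to vanish as $t\to0$ if and only if $n(t\ln(1/t))^{d/2}\to\infty$. Bounded estimators need at least the square of this critical budget. We also prove that the saving forces an exponentially large variance.**

## I. INTRODUCTION

Consider the problem of estimating

$$E_g[\Gamma(X)]=\frac{\int_{\mathscr X}\Gamma(x)e^{H(x)/t}dx}{\int_{\mathscr X}e^{H(x)/t}dx},\tag{1}$$

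where $\mathscr X=[0,1]^d$, $t>0$ is a temperature, and $\Gamma$ is a known, continuous, nonconstant statistic. The objective $H$ is a black box that can be evaluated exactly. All that is known about it in advance is a Lipschitz constant $L$.

Annealing random search estimates (1) at every iteration. Model-based annealing random search (MARS) [10] uses a ratio of two sample averages and lets the sample size grow to remove the resulting bias. Zhang and Hu [14] introduced enhanced annealing random search (EARS), which replaces $H$ by a surrogate fitted to all past evaluations. Their analysis assumes that the number of accumulated evaluations is much larger than $t^{-d}$. This raises the question of how many evaluations the removal of the ratio bias actually requires.

Put $\beta=L/t$ and $N=\beta^d$. The bias of the ratio estimator is bounded in [1], and geometric decay is obtained by resampling in [6]. With uniform proposals, the worst-case forms of both bounds become informative only when $n$ reaches the order of $N$. Holzmüller and Bach [9] study minimax rates for sampling smooth Boltzmann distributions and obtain superexponential convergence for large budgets.

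In this paper, we treat the budgets $n\le N$. We prove that the least worst-case bias lies between $ce^{-C\Psi}$ and $Ce^{-c\Psi}$, where $c,C>0$ depend only on $d$ and $\Gamma$, and

$$\Psi:=\frac{n^2}{N}\ln^d\frac{eN}{n}.\tag{2}$$

The critical budget is therefore $\sqrt M$, where $M:=(\beta/\ln\beta)^d$. In contrast, every bounded estimator, including those of MARS and EARS, needs at least order $M$ evaluations. For example, when $n=\lfloor N^{3/4}\rfloor$ and $\beta\to\infty$, the worst-case bias of bounded estimators stays away from zero, whereas the least bias is $\exp(-\Theta(\sqrt N\ln^dN))$. The gain is paid for in variance, so it does not by itself give a faster optimizer.

Section II defines the problem and identifies the earlier ideas that we use. Section III describes the estimator, and Section IV proves the matching bounds. Section V quantifies the price of a small budget. Section VI concludes.

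## II. BACKGROUND AND MOTIVATION

The algorithms of [10] and [14] both approximate the recursion

$$\eta_{k+1}=\eta_k+\alpha_k\big(E_{g_k}[\Gamma(X)]-\eta_k\big),\qquad g_k\propto e^{H/t_k}.$$

Sufficiently small steps $\alpha_k$ average out zero-mean errors in the expectation, but they do not average out a persistent bias. This is the reason to study bias separately from variance.

Write $F=H/t$ and denote (1) by $\mu(F)$. Let $\mathscr F_\beta$ be the class of functions on $\mathscr X$ that are $\beta$-Lipschitz in the maximum norm.

*Definition 2.1:* An $n$-point estimator $\hat\mu$ is a measurable randomized procedure that evaluates $F$ at no more than $n$ adaptively chosen points and returns a real number, with finite mean for each $F\in\mathscr F_\beta$. The least bias is

$$B(n,\beta):=\inf_{\hat\mu}\ \sup_{F\in\mathscr F_\beta}\big|E[\hat\mu]-\mu(F)\big|.$$

Our tools come from polynomial approximation and query complexity. Chebyshev polynomials are an established means of reducing bias; see, e.g., [13]. Approximating the OR of $J$ bits to error $e^{-\ell}$ requires degree of order $\sqrt{J\ell}$ [5], [11]. From that work we borrow the cancellation of small integer counts by linear factors, and the use of the inequality in [7] for lower bounds. Setting aside the $\ell$ heaviest weights before normalizing is an idea of Hamoudi [8]. Amplifying a cheap test before applying an expensive one follows Ambainis [2].

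Quantum query algorithms give rise to low-degree polynomials [3], so these works already suggest a square-root saving on a grid of $N$ cells. A quantum speedup for continuous Boltzmann sampling appears in [12]. The exponent suggested by a single grid, however, is $n^2/N$, which is smaller than (2) by an unbounded factor. To obtain the correct order, we use two local surrogates of $e^F$ at different resolutions. Our estimator is entirely classical.

## III. ALGORITHM DESCRIPTION

Let $w=e^F$. With $T_m$ the Chebyshev polynomial of degree $m$, define the polynomial

$$q_m(y):=\frac{1-T_m(1-2y)}{2m^2y}.$$

The estimator takes the following inputs:

- a partition of $\mathscr X$ into $G$ equal cubes, called *blocks*, on each of which $w$ is within a factor $R\ge1$ of its value at the center;
- a partition of each block into $K$ equal cubes, called *cells*, on each of which $w$ is within a factor $2$ of its value at the center;
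- an integer $1\le\ell\le G$ such that $\Lambda:=G/\ell$ satisfies

$$K^2(R+2+\ln\Lambda)\le\sqrt\Lambda.\tag{3}$$

The *coarse score* $v_i$ of block $i$ is the value of $w$ at its center. Its *fine score* $a_i$ is the average of $w$ over its $K$ cell centers. Each score ranks the blocks from largest to smallest, with ties broken by index. A score is computed only when it is needed. The steps are as follows.

**0:** Set $m=\lceil20\sqrt\Lambda/K\rceil$ and $r=\lceil24\ell\ln(e\Lambda)\rceil$.

**1:** Draw $3rK^2$ blocks independently and uniformly. The *pivot* is the $r$th best draw in the coarse ranking, counting multiplicity. Let $\tau$ be its coarse score, and let $I$ be the set of all blocks ranked at least as high as the pivot in that ranking. One evaluation decides whether a given block is in $I$.

**2:** Draw a uniformly random set $A$ of $\ell$ blocks and compute their scores. If $A\not\subseteq I$, return $0$.

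**3:** Using fresh evaluations as in Lemma 3 below, generate an unbiased estimate $Y$ of the product $\omega_Ap_A$ defined in (5) and (6).

**4:** Return $\binom G\ell Y$.

To define the quantities in Step 3, put

$$\sigma:=|I|/G,\qquad\kappa:=K^2q_K(\sigma).$$

For $A\subseteq I$, let $s_A$ be the number of blocks in $I\setminus A$ that lie above the lowest member of $A$ in the fine ranking. Let $\bar a$ be the average fine score in $A$. Define $w_A$ to be zero on the blocks $i\in I\setminus A$ with $a_i>\bar a$, and equal to $w$ elsewhere. Set

$$U_A:=4\bar a+K^2R\tau,\qquad y_A:=\frac{\kappa}{U_A}\int w_A,\qquad z_A:=\frac{\kappa}{U_A}\int\Gamma w_A,\tag{4}$$

$$\omega_A:=q_m\Big(\frac{\kappa s_A}{G}\Big)^{4\ell}\prod_{j=1}^{\ell}\Big(1-\frac{s_A}{j}\Big),\tag{5}$$

$$p_A:=z_A\,\psi(y_A),\qquad\psi(y):=\frac{1-q_m(y)^\ell}{y}.\tag{6}$$

Since $q_m(0)=1$, the function $\psi$ is a polynomial.

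The weight $\omega_A$ is nearly the indicator that $A$ consists of the $\ell$ best blocks of $I$. For that set, $p_A$ is nearly $\mu(F)$. The factor $\kappa$ enlarges the arguments of $q_m$ by about $K^2$. This divides the required degree by $K$, which offsets the $K$ evaluations spent on each fine score.

## IV. THE LEAST BIAS

We work under the following assumptions.

**A1:** $F\in\mathscr F_\beta$, where $\beta\ge1$ is known.

**A2:** $\Gamma:\mathscr X\to[-1,1]$ is continuous and nonconstant.

The range in A2 is a normalization, and a vector statistic can be treated one component at a time. The letters $c,C$ denote positive constants that depend only on $d$ and $\Gamma$ and may change from line to line. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

*Lemma 1:* The polynomial $q_m$ has degree $m-1$, with $q_m(0)=1$ and $\|m^2q_m\|_1\le6^m$. For $y\in[0,1]$,

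$$0\le q_m(y)\le\min\{1,1/(m^2y)\},$$

and $q_m(y)\ge1/3$ if in addition $m^2y\le1$.

*Proof:* Write $y=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Then $q_m(y)=\sin^2(m\theta)/(m^2\sin^2\theta)$, which gives $q_m(0)=1$ and the displayed bounds. If $m^2y\le1$, then $m\theta\le\pi/2$, so $q_m(y)\ge4/\pi^2$. The coefficients of $T_m(1-2y)$ alternate in sign, and hence their absolute sum is $T_m(3)\le6^m$. ■

The next lemma shows that all arguments of $q_m$ stay in $[0,1]$, even when the pivot or the set $A$ is badly chosen.

*Lemma 2:* For every pivot and every $A\subseteq I$ of size $\ell$, the numbers $\kappa s_A/G$ and $y_A$ lie in $[0,1]$. Moreover, $|p_A|\le1$ and $|\omega_A|\le\binom G\ell$.

*Proof:* Lemma 1 gives $0\le\kappa\le K^2$ and $\kappa\sigma\le1$. Since $s_A\le|I|$, we have $\kappa s_A/G\le1$.

The average of $w$ on block $i$ lies in $[a_i/2,2a_i]$, and $w\le R\tau$ outside $I$. Integrating separately over $A$, $I\setminus A$ and the remaining blocks, we obtain

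$$\kappa\int w_A\le\kappa\Big(\frac{2\bar a}{\Lambda}+2\sigma\bar a+R\tau\Big)\le U_A,$$

where we used $K^2\le\Lambda$. Thus $|z_A|\le y_A\le1$ and $|p_A|\le1-q_m(y_A)^\ell\le1$.

Finally, the product over $j$ in (5) equals $1$ if $s_A=0$ and vanishes if $1\le s_A\le\ell$. Otherwise its absolute value is $\binom{s_A-1}{\ell}$. ■

We next explain how Step 3 is carried out and count the evaluations.

*Lemma 3:* There is an absolute constant $C_0$ such that the algorithm can be run with at most $C_0\sqrt{\ell G}$ evaluations, and with output bounded in absolute value by $\exp(C_0\sqrt{\ell G})$.

*Proof:* Condition on Steps 1 and 2. Say that a quantity has *cost* $b$ if it has an unbiased estimator that uses at most $b$ evaluations and is bounded by $e^b$. Multiplying independent estimates shows that costs add under products. If $y$ has cost $b$ and $p$ has degree $D$, then $p(y)$ has cost $Db+\ln\max\{1,\|p\|_1\}$. To see this, generate $D$ independent estimates of $y$ and replace each power $y^j$ by the product of the first $j$.

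Testing a uniformly random block shows that $\sigma$ has cost $1$ and $s_A/G$ has cost $K+1$. By Lemma 1, $\kappa$ has cost $\mathcal O(K)$.

To estimate $\int w_A$, add the following two terms.

- Choose $i\in A$ with probability $a_i/(\ell\bar a)$, choose $X$ uniformly in block $i$, and take $\bar a\,w(X)/(\Lambda a_i)$.
- Choose $X'$ uniformly in $\mathscr X$. Take $w_A(X')$ if its block is outside $A$, and take $0$ otherwise.

The sum is unbiased and uses at most $K+3$ evaluations. Since $w\le2Ka_i$ on block $i$, it is at most $4K\bar a+R\tau\le KU_A$. Multiplying the two terms by $\Gamma(X)$ and $\Gamma(X')$ gives an estimate of $\int\Gamma w_A$. Hence $y_A$, $z_A$ and $\kappa s_A/G$ all have cost $\mathcal O(K)$.

The polynomials $q_m^{4\ell}$ and $\psi$ have degree at most $4\ell m$ and coefficient norm at most $6^{4\ell m}$. The product over $j$ in (5) is a polynomial of degree $\ell$ in $s_A/G$, with coefficient norm $\binom{G+\ell}{\ell}\le(2e\Lambda)^\ell$. Therefore $\omega_Ap_A$ has cost $\mathcal O(\ell mK+\ell\ln(e\Lambda))$.

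Steps 1 and 2 use $3rK^2+\ell(K+1)$ evaluations. Step 4 adds at most $\ell\ln(e\Lambda)$ to the logarithm of the output bound. By (3) and $mK\le21\sqrt\Lambda$, each of these contributions is $\mathcal O(\ell\sqrt\Lambda)=\mathcal O(\sqrt{\ell G})$. ■

*Proposition 1:* Under A1, A2 and (3), the algorithm has bias at most $3e^{-\ell}$.

*Proof:* Conditional on the pivot, the mean output is

$$\Phi:=\sum_{A\subseteq I,\ |A|=\ell}\omega_Ap_A.$$

Call the pivot *good* if $1/6\le K^2\sigma\le1$. Note that (3) implies $G\ge\Lambda\ge9K^4$.

If $K^2\sigma<1/6$, then at least $r$ draws in Step 1 have coarse rank less than $G/(6K^2)$. The expected number of such draws is at most $r/2$. If $K^2\sigma>1$, then fewer than $r$ draws have coarse rank at most $\lfloor G/K^2\rfloor$. The expected number of these is at least $2r$. By the Chernoff bounds, the pivot fails to be good with probability at most

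$$e^{-r/6}+e^{-r/4}\le2(e\Lambda)^{-4\ell}.$$

Lemma 2 gives $|\Phi|\le(e\Lambda)^{2\ell}$ for every pivot. This event therefore contributes at most $4(e\Lambda)^{-2\ell}\le e^{-\ell}$ to the bias.

Now fix a good pivot. Then $|I|\ge\ell$, and $\kappa\ge K^2/3$ by Lemma 1. Let $A^*$ consist of the $\ell$ best blocks of $I$ in the fine ranking. It is the only set with $s_A=0$, and it satisfies $\omega_{A^*}=1$ and $w_{A^*}=w$.

Write $Z=\int w$. Integrating over $A^*$ and over $I$ gives $Z\ge\bar a/(2\Lambda)$ and $Z\ge\tau/(6K^2R)$, respectively. By (3),

$$U_{A^*}\le(8\Lambda+6K^4R^2)Z\le14\Lambda Z.$$

Thus $m^2y_{A^*}\ge m^2K^2/(42\Lambda)>e$. Since $z_{A^*}=\mu(F)y_{A^*}$, Lemma 1 yields

$$|p_{A^*}-\mu(F)|=|\mu(F)|\,q_m(y_{A^*})^\ell\le e^{-\ell}.$$

It remains to bound the contribution of the other sets. Those with $1\le s_A\le\ell$ have weight zero. If $s_A=s>\ell$, then the lowest member of $A$ has fine rank $\ell+s$ within $I$. There are at most $\binom{\ell+s-1}{\ell-1}\le(2es/\ell)^\ell$ such sets. For each of them,

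$$q_m\Big(\frac{\kappa s}{G}\Big)\le\frac{3G}{m^2K^2s}\le\frac{\ell}{100s}.$$

Using $\binom{s-1}{\ell}\le(es/\ell)^\ell$ and $|p_A|\le1$, we obtain

$$\sum_{A\ne A^*}|\omega_Ap_A|\le\Big(\frac{2e^2}{10^8}\Big)^\ell\sum_{s>\ell}\Big(\frac\ell s\Big)^{2\ell}\le\ell\Big(\frac{2e^2}{10^8}\Big)^\ell\le e^{-\ell}.$$

Adding the three errors proves the claim. ■

For the lower bound, put $\Gamma_0=\int\Gamma$. By A2, there is a cube $Q\subseteq\mathscr X$, of side $2h$ say, on which $\Gamma-\Gamma_0\ge\gamma>0$. For an integer $k\ge1$, define

$$J:=k^d,\qquad u:=\frac{\beta h}{k},\qquad b:=\max\Big\{1,\frac{N}{u^d(e^{u/2}-1)}\Big\}.\tag{7}$$

For $\xi\in\{0,1\}^J$, let $|\xi|$ be its number of ones.

*Lemma 4:* There are functions $F_\xi\in\mathscr F_\beta$, $\xi\in\{0,1\}^J$, and numbers $\gamma_j\ge\gamma$ such that each value $F_\xi(x)$ depends on at most one bit of $\xi$, and

$$\mu(F_\xi)=\Gamma_0+\frac{\sum_j\gamma_j\xi_j}{b+|\xi|}.\tag{8}$$

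The mean of any $n$-point estimator on $F_\xi$ is a polynomial of degree at most $n$ in $\xi$.

*Proof:* Divide $Q$ into $J$ equal cubes $Q_j$, and let $\phi_j(x)=\beta\,\mathrm{dist}(x,\mathbb R^d\setminus Q_j)$. We have $\phi_j\ge u/2$ on a cube of volume $(h/k)^d=u^d/N$, so $\int(e^{\phi_j}-1)\ge1/b$. Scale the $\phi_j$ down until equality holds.

The function $F_\xi=\sum_j\xi_j\phi_j=\max_j\xi_j\phi_j$ is $\beta$-Lipschitz, and (8) holds with $\gamma_j=b\int(\Gamma-\Gamma_0)(e^{\phi_j}-1)$.

Once its random seed is fixed, an estimator is a decision tree of depth at most $n$ in the bits of $\xi$. Its output is therefore a polynomial of degree at most $n$. Such polynomials form a finite-dimensional linear space, which also contains the expectation over the seed. ■

We use the following theorem of Coppersmith and Rivlin [7]; see also [5].

*Lemma 5:* There is an absolute constant $C_1$ with the following property. If a real polynomial of degree at most $D\le J/2$ is bounded in absolute value by $1$ on $\{0,1,\dots,J\}$, then it is bounded by $C_1e^{C_1D^2/J}$ on $[0,J]$.

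*Proposition 2:* Under A1 and A2, if $J\ge16n$ in (7), then

$$B(n,\beta)\ge c\exp\big(-C(n^2/J+b)\big).$$

*Proof:* Take an estimator with worst-case bias $\varepsilon$, and average its mean over all $\xi$ with $|\xi|=s$. A product of $i$ distinct bits averages to $\binom si/\binom Ji$, so the result is a polynomial in $s$ of degree at most $n$. The same average of (8) is $\Gamma_0+\bar\gamma s/(s+b)$, where $\bar\gamma\ge\gamma$ is the mean of the $\gamma_j$. Hence some polynomial $p$ of degree at most $n$ satisfies

$$\Big|p(s)-\frac b{s+b}\Big|\le\frac\varepsilon\gamma,\qquad s=0,\dots,J.$$

Let $\nu=\lceil\sqrt J\rceil$ and

$$V(s):=\Big(1-\frac{s+b}{b}\,p(s)\Big)\,q_\nu\Big(\frac{s+b}{J+b}\Big).$$

Then $V(-b)=1$, and $V$ has degree at most $D:=n+\nu\le J/2$. By Lemma 1 and $b\ge1$,

$$|V(s)|\le\frac\varepsilon\gamma\cdot\frac{J+b}{b\nu^2}\le\frac{2\varepsilon}{\gamma},\qquad s=0,\dots,J.$$

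The extremal growth property of Chebyshev polynomials gives

$$1=|V(-b)|\le T_D(1+2b/J)\max_{[0,J]}|V|\le e^{2D\sqrt{b/J}}\max_{[0,J]}|V|.$$

The result follows from Lemma 5, because $2D\sqrt{b/J}\le D^2/J+b$ and $D^2/J\le2n^2/J+8$. ■

Choosing the resolutions in the two propositions gives the main result.

*Theorem 1:* Under A1 and A2, for all integers $1\le n\le N=\beta^d$,

$$ce^{-C\Psi}\le B(n,\beta)\le Ce^{-c\Psi},\qquad\Psi=\frac{n^2}{N}\ln^d\frac{eN}{n}.\tag{9}$$

The upper bound is attained by an estimator with $|\hat\mu|\le e^n$.

*Proof:* Let $\rho=N/n$, and let $\rho_0$ be a sufficiently large constant.

For the upper bound, first suppose that $\rho\ge\rho_0$. Then $\beta\ge\rho^{1/d}\ge\ln\rho$. Choose

$$G=\Big\lceil\frac{\beta}{\ln\rho}\Big\rceil^d,\qquad K=\lceil\ln\rho\rceil^d,\qquad R=\sqrt\rho,\qquad\ell=\Big\lfloor\frac{n^2}{C_0^2G}\Big\rfloor.$$

The function $F$ differs from its central value by at most $\frac12\ln\rho$ on a block and by at most $\frac12<\ln2$ on a cell, as required. Since $G$ is of order $N/\ln^d\rho$, we have $\ell\ge c\Psi-1$.

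If $\ell=0$, then $\Psi$ is bounded and the estimator $0$ suffices. Otherwise, $\sqrt\Lambda$ is of order $\rho/\ln^d\rho$, whereas the left side of (3) is $\mathcal O(\sqrt\rho\,\ln^{2d}\rho)$. Thus $\ell\le G$ and (3) hold when $\rho_0$ is large. Lemma 3 and Proposition 1 give the upper bound.

Now suppose that $\rho<\rho_0$, so that $\Psi$ is of order $N$. If $N<\rho_0$, use the estimator $0$. If not, apply the preceding case with the smaller budget $\lfloor N/\rho_0\rfloor$, whose value of $\Psi$ is also of order $N$.

For the lower bound, take

$$k=\Big\lceil\max\Big\{(16n)^{1/d},\ \frac{\beta h}{8\ln(e\rho)}\Big\}\Big\rceil$$

in (7). Then $J\ge16n$ and $n^2/J\le C\Psi$.

If $\rho\ge\rho_0$, the second term in the maximum is the larger, because $\beta=(n\rho)^{1/d}$. It follows that $u\ge4\ln(e\rho)$ and $b\le1+N/\rho^2\le1+\Psi$. If $\rho<\rho_0$, then $k\le C\beta$, so $u\ge c$ and $b\le CN\le C\Psi$. In both cases, Proposition 2 gives the lower bound. ■

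The theorem identifies exactly which budgets permit an asymptotically unbiased estimator along an annealing schedule.

*Corollary 1:* Fix $L>0$, assume A2, and let $t_k\to0$. Then $B(n_k,L/t_k)\to0$ if and only if

$$n_k\big(t_k\ln(1/t_k)\big)^{d/2}\to\infty.\tag{10}$$

*Proof:* With $M=(\beta/\ln\beta)^d$ and $\beta=L/t_k$, condition (10) says that $n_k^2/M\to\infty$. For large $\beta$, we have $\Psi\le Cn^2/M$ when $n\le N$, and $\Psi\ge cn^2/M$ when $n\le N^{2/3}$.

If (10) holds, apply the upper bound in (9) with budget $\min\{n_k,\lfloor N^{2/3}\rfloor\}$. If it fails, then along a subsequence $n_k\le N$ and $\Psi$ is bounded. The lower bound in (9) then keeps the bias away from zero. ■

## V. THE PRICE OF A SMALL BUDGET

The estimator of Section III can return values far outside the range of $\Gamma$. The next result shows that this is unavoidable. Related tradeoffs between the degree and the coefficient size of polynomials approximating OR appear in [4].

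*Theorem 2:* Under A1 and A2, there are $\varepsilon_0,\beta_0>0$, depending only on $d$ and $\Gamma$, with the following property. If $\beta\ge\beta_0$, then every $n$-point estimator with worst-case bias at most $\varepsilon_0$ satisfies

$$n\,\ln\Big(2+\sup_{F\in\mathscr F_\beta}E|\hat\mu|\Big)\ge cM.\tag{11}$$

*Proof:* Set $\varepsilon_0=\gamma/16$ and $k=\lfloor\beta h/(4\ln N)\rfloor$. For large $\beta$, (7) gives $b=1$ and $J\ge cM$.

Let $P(z)$ be the mean output on $F_\xi$ when the bits of $\xi$ are independent Bernoulli variables with parameter $z$. By Lemma 4, $P$ is a polynomial of degree at most $n$. The bias bound gives $|P|\le2$ on $[0,1]$.

By (8), $\mu(F_\xi)\ge\Gamma_0+\gamma/2$ whenever $\xi\ne0$. At $z=1/J$, this event has probability greater than $1/2$. Hence

$$P(1/J)-P(0)\ge\gamma/4-2\varepsilon_0=\gamma/8.\tag{12}$$

Let $W=2+\sup_FE|\hat\mu|$, which we may assume to be finite, and put $r=\lceil\ln(32W/\gamma)\rceil\le C\ln W$. It suffices to show that $J\le Cnr$. We use Markov's inequality: a polynomial of degree $D$ bounded by $1$ on an interval of length $\lambda$ has derivative bounded by $2D^2/\lambda$ there.

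If $2r>n$, this inequality and (12) give $\gamma/8\le4n^2/J\le8nr/J$, as required.

Otherwise, put $z_0=r/n\le1/2$. For a fixed seed, a leaf of the decision tree that has read $i$ ones and $j$ zeros has weight $z^i(1-z)^j$, where $i+j\le n$. For complex $|z|\le z_0$, comparing this with its weight at $z_0$ gives

$$|P(z)|\le\Big(\frac{1+z_0}{1-z_0}\Big)^nW\le e^{3r}W\le e^{4r}.$$

By Cauchy's estimate, the Taylor polynomial of $P$ of degree $8r$ differs from $P$ on $[0,z_0/2]$ by at most $e^{4r}2^{-8r}\le e^{-r}\le\gamma/32$. In particular, it is bounded by $3$ there.

If $1/J>z_0/2$, then $J<2n/r$ and we are done. If not, (12) and Markov's inequality for the Taylor polynomial give

$$\frac{\gamma}{16}\le\frac{6(8r)^2}{z_0/2}\cdot\frac1J=\frac{768nr}{J}.$$

This completes the proof. ■

The estimators of MARS and EARS are weighted averages of $\Gamma$, so they are bounded by $1$. By (11), they need $n\ge cM$ to achieve a small worst-case bias, whatever proposal or surrogate is used. Here $n$ counts all evaluations on which the estimate depends, including those from earlier iterations. This special case is a hidden-peak bound of the kind known for samplers [9], [12].

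For $n$ much smaller than $M$, (11) forces a variance exponential in $M/n$. The bound is sharp at the critical budget. Indeed, for any fixed bias $0<\varepsilon\le\varepsilon_0$, Theorem 1 provides an estimator with $n=\mathcal O(\sqrt M)$ and $|\hat\mu|\le e^n$, for which the left side of (11) is $\mathcal O(M)$.

## VI. CONCLUSIONS

For Lipschitz objectives on a cube and budgets up to $(L/t)^d$, we have determined the least worst-case bias of a Boltzmann expectation up to constants in the exponent. The bias can be made to vanish exactly when the budget grows faster than $(t\ln(1/t))^{-d/2}$, while bounded estimators need at least the square of this number. The larger budget behind surrogate-based annealing is thus needed to control bias and magnitude together.

Two questions remain. We have shown (11) to be sharp at the critical budget only, and we have not determined how the constants in (9) depend on the dimension.

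## REFERENCES

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statistical Science*, vol. 32, pp. 405-431, 2017.

[2] A. Ambainis, "Quantum search with variable times," *Theory of Computing Systems*, vol. 47, pp. 786-807, 2010.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *Journal of the ACM*, vol. 48, pp. 778-797, 2001.

[4] A. Bogdanov and C. Williamson, "Approximate bounded indistinguishability," in *Proc. ICALP*, 2017.

[5] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. IEEE FOCS*, 1999, pp. 358-368.

[6] G. Cardoso, S. Samsonov, A. Thin, E. Moulines, and J. Olsson, "BR-SNIS: Bias reduced self-normalized importance sampling," in *Proc. NeurIPS*, 2022.

[7] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM Journal on Mathematical Analysis*, vol. 23, pp. 970-983, 1992.

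[8] Y. Hamoudi, "Preparing many copies of a quantum state in the black-box model," arXiv:2207.11014, 2022.

[9] D. Holzmüller and F. Bach, "Convergence rates for non-log-concave sampling and log-partition estimation," *Journal of Machine Learning Research*, vol. 26, 2025.

[10] J. Hu and P. Hu, "Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization," *Naval Research Logistics*, vol. 58, pp. 457-477, 2011.

[11] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, pp. 465-477, 1996.

[12] E. Olivucci, M. Sobchuk, S. Hoque, J. Hnybida, K. W. Kim, A. Shayeghi, and P. Ronagh, "Provable quantum-classical separation for continuous Gibbs sampling," arXiv:2608.24527, 2026.

[13] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, vol. 47, pp. 857-883, 2019.

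[14] Q. Zhang and J. Hu, "Enhancing random search with surrogate models for Lipschitz continuous optimization," in *Proc. IEEE 15th International Conference on Automation Science and Engineering*, 2019.
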